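\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Finite-Horizon Control of Linear Switched Systems\\ Is Universal and Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes the limits of computing and describing optimal switching signals on a finite horizon. We construct two fixed nilpotent rational matrices for which the minimization of $\|x(1)\|_2^2$ has three properties. First, the rational slices of one level set of the optimal value are exactly the effectively closed sets. Hence it is undecidable whether the optimal value equals $1$. Second, computing the optimal value to a given number of digits is PSPACE-complete. Third, for every closed nowhere dense set of times, there is an initial state from which all optimal controls, including relaxed ones, chatter at every point of that set. The last property shows that the open dense set in Sussmann's regularity theorem for real analytic systems cannot be improved.
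\end{abstract}

\section{INTRODUCTION}
We study the problem of switching among linear subsystems on a finite interval so that the terminal state is as small as possible. This is a basic problem of hybrid optimal control \cite{ZhuAnt}, and it is usually treated by relaxing the switching signal to a continuous-valued control \cite{BenDeC,Sag}. Nagahara, Ikeda, and Hoshimoto \cite{NIH} add a non-convex penalty to the relaxation and prove that every solution of the penalized problem is an optimal switching signal. They then compute signals by time discretization. Two questions lie behind all such methods. Can the optimum be found exactly, or at least to many digits? How complicated can an optimal signal be?

The negative results known to us rely on features that this problem need not have. NP-hardness in discrete time \cite{WuHe} uses a growing dimension and a growing horizon. The undecidability of matrix-exponential equations \cite{Oua} and of uniform stability \cite{Stab} uses unbounded time. Undecidability in bounded time is known for hybrid systems with discontinuous dynamics or state-dependent guards \cite{AsaMal,Bri}. PSPACE-completeness is known for Lipschitz differential equations with non-analytic right-hand sides \cite{Kaw}. For analytic control systems, it is known that reachable sets can fail to be subanalytic \cite{LojSus}.

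In this paper, we show that one linear system with two modes, no constraints, and horizon $1$ already exhibits arbitrary computation. We characterize the slices of a level set of its value function (Theorem~\ref{thm:slices}), which gives undecidability and non-computable optimal signals (Corollary~\ref{cor:undec}). We also determine the complexity of its numerical solution (Theorem~\ref{thm:pspace}).

The same construction answers the second question. For analytic systems that are affine in a bounded scalar input, Sussmann \cite{Sus} proved that every reachable state is reached by a control that is analytic on an open dense set of times. He left open how much more regularity holds in general. The classical chattering controls have countably many switching times \cite{ZelBor}, and for generic single-input systems the exceptional set is countable \cite{BoaSig}. We prove that \emph{every} closed nowhere dense set can be forced into the exceptional set (Theorem~\ref{thm:chatter}).

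Several ingredients are borrowed. The stack encoding is from \cite{SieSon}, and the use of shrinking scales to run infinitely many steps in finite time is from \cite{AsaMal}. Our intermediate model resembles continuous reaction networks with inhibitors \cite{CalDot}. Polynomials that vanish along all dilates of a curve appear in Rubel's universal differential equation \cite{Rub}. The linearization by monomials is Carleman's; see \cite{Kre}. The new step is to make one binary switch carry the whole computation and one quadratic terminal cost enforce it.

\subsection*{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $e_i$ for the $i$th unit vector. A set $C\subset[0,1]^k$ is \emph{effectively closed} if some algorithm lists open balls, with rational centers and radii, whose union is $\mathbb{R}^k\setminus C$. We use standard facts on complexity and computable analysis from \cite{AroBar,Wei}.

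\section{MATHEMATICAL FORMULATION}
Consider the system
\begin{equation}\label{eq:sys}
 \dot x(t)=\sum_{i=1}^N u_i(t)A_ix(t),\qquad x(0)=\xi\in\mathbb{R}^n .
\end{equation}
A \emph{relaxed control} is a measurable $u$ with $u_i\ge0$ and $\sum_iu_i=1$. It is a \emph{switching signal} if $u(t)\in\{e_1,\dots,e_N\}$ almost everywhere. Let $T>0$, and let $Q$ be positive definite.

\begin{problem}\label{prob:main}
Find a switching signal on $[0,T]$ that minimizes $J(u)=x(T)^\top Qx(T)$.
\end{problem}

We denote the infimum by $J^*(\xi)$. The regularized problem of \cite{NIH} minimizes $J(u)+\lambda\int_0^T\psi(u)dt$ over relaxed controls, where $\lambda>0$ and $\psi\ge0$ vanishes at $e_1,\dots,e_N$. The following lemma collects the standard upper bounds.

\begin{lemma}\label{lem:basic}
The number $J^*(\xi)$ is the minimum of $J$ over relaxed controls, and it is the infimum of the regularized problem. For rational data, it can be computed within $2^{-b}$ in space polynomial in $b$, the size of the data, and $aT$, where $a=\max_i\|A_i\|_2$.
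\end{lemma}
\begin{proof}
Let $\Phi_u$ be the transition matrix, and put $W(t)=\sum_iA_i\int_0^t(u_i-\tilde u_i)$. Then
\[
 \Phi_u(T,0)-\Phi_{\tilde u}(T,0)=\int_0^T\Phi_u(T,t)\dot W(t)\Phi_{\tilde u}(t,0)dt .
\]
Integration by parts bounds its norm by $(1+2aT)e^{aT}\sup_t\|W(t)\|_2$. Hence the relaxed minimum is attained, by the Arzel\`a--Ascoli theorem. For every $u$ and every grid of step $h$, there is a switching signal $\tilde u$, constant on the cells, with $\|\int_0^t(u-\tilde u)\|_\infty\le(N-1)h$ for all $t$ \cite{Sag}. This proves the first statement.

For the second, take $h$ exponentially small. A nondeterministic machine guesses the modes one at a time and stores only a counter and the Euler iterate rounded to precision $h^2$. This uses polynomial space. Savitch's theorem and bisection complete the proof.
\end{proof}

From now on, $N=2$, $T=1$, and $Q=I$ unless stated otherwise. A \emph{pair} means two rational, strictly upper triangular matrices $A_1,A_2$.

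\section{REDUCTION OF PROGRAMS TO SWITCHING CONTROL}
In this section, we define a simple model of computation and translate it into Problem~\ref{prob:main}. We then show that every control of sufficiently small cost performs the computation.

\subsection{Programs}
A \emph{program} with $m$ registers is a finite directed graph on a node set $\mathcal Q$. It has no loops, and two nodes are joined by at most one edge, counting both directions. Each edge $e$ carries a rational polytope $R_e\subset[0,1]^m\times[0,1]^m$ and a \emph{factor} $\rho_e\in\{1/2,1\}$.

A \emph{configuration} $(q,s,z)$ consists of a node, a \emph{mass} $s>0$, and register values $z\in[0,1]^m$. A \emph{step} along $e=(q,q')$ is a transition
\[
 (q,s,z)\to(q',\rho_es,z'),\qquad (z,z')\in R_e .
\]
A \emph{run} is a sequence of consecutive steps. An \emph{identity edge} is one with $R_e=\{z'=z\}$.

Programs simulate machines with two stacks, and hence Turing machines. As in \cite{SieSon}, a stack of bits $\sigma_1\cdots\sigma_l$, with $\sigma_1$ on top, is stored in a register as $z_i=\sum_r(2\sigma_r+1)4^{-r}$. The operations are
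\begin{equation}\label{eq:stack}
\begin{aligned}
 \text{push }\sigma:&\quad z_i'=(z_i+2\sigma+1)/4,\\
 \text{pop }\sigma:&\quad z_i'=4z_i-2\sigma-1,\\
 \text{empty}:&\quad z_i'=z_i=0,
\end{aligned}
\end{equation}
with the other registers unchanged. The three outcomes of inspecting a stack have the domains $\{0\}$, $[1/4,1/2]$, and $[3/4,1]$, which are at least $1/4$ apart. To meet the conditions on the graph, we follow each operation by two identity edges through new nodes.

\begin{lemma}\label{lem:program}
Let $C\subset[0,1]^k$ be effectively closed. There is a program with $k+2$ registers, all factors $1/2$, and a node $q_0$ such that an infinite run from $(q_0,s,(z,0,0))$ exists if and only if $z\in C$. No edge enters $q_0$, and the only edge leaving it is an identity edge $(q_0,q_1)$.
\end{lemma}
\begin{proof}
The last two registers are stacks. To read a digit of $z_i$, $i\le k$, we use the two edges $z_i'=2z_i-\sigma$, $\sigma\in\{0,1\}$. At least one is always available, and any sequence of choices gives a binary expansion of the original $z_i$.

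At stage $l$, the machine reads one more digit of each coordinate and obtains a closed cube of side $2^{-l}$ containing $z$. It runs the listing of balls for $l$ steps, and it halts if a listed ball contains the cube. The halting node has no outgoing edge. If $z\in C$, the machine never halts. If $z\notin C$, it halts for every choice of digits. Finally, we put a new node $q_0$ and an identity edge in front of the initial node.
\end{proof}

\subsection{Many inputs from one switch}
Let the switch drive a triple integrator:
\begin{equation}\label{eq:zeta}
 \dot\zeta_1=u_1-u_2,\qquad\dot\zeta_2=\zeta_1,\qquad\dot\zeta_3=\zeta_2 .
\end{equation}
We give $\zeta_i$ the weight $i$. A \emph{loop} is a switching signal with finitely many switches that steers $\zeta$ from $0$ to $0$. The next lemma produces any number of nonnegative inputs that can be activated separately in arbitrarily short times.

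\begin{lemma}\label{lem:loops}
Let $\epsilon_1,\dots,\epsilon_M\in\{\pm1\}$, $D=24M+20$, $\omega=1/(D+1)$, and $\kappa>0$. There are rational polynomials $v_1(\zeta),\dots,v_M(\zeta)\ge0$, homogeneous of weight $D$, with the following properties.
\begin{enumerate}
\item For all $j$ and $d>0$, there is a loop of duration at most $\kappa d^\omega$ along which $\int v_jdt=d$ and $v_i\equiv0$ for $i\ne j$. Moreover, $v_j=0$ wherever $u_1-u_2\ne\epsilon_j$.
\item There are \emph{idle loops} of every duration, along which all $v_j$ vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
On an arc with $u_1-u_2=\epsilon\in\{\pm1\}$, the polynomials
\[
 \varphi_\epsilon=\zeta_2-\epsilon\zeta_1^2/2,\qquad
 \chi_\epsilon=\zeta_3-\epsilon\zeta_1\zeta_2+\zeta_1^3/3
\]
are constant. Let $B_\ell$ apply $+1,-1,+1$ for the times $\ell,2\ell,\ell$, and let $\bar B_\ell$ apply the opposite signs. Then $B_\ell$ steers $(0,0,h)$ to $(0,0,h+2\ell^3)$, and $\bar B_\ell$ steers it back. In both cases, with $\epsilon$ the sign on the arc, $\varphi_\epsilon=0$ on the two outer arcs, and
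\[
 \varphi_\epsilon=-\epsilon\ell^2,\qquad\chi_\epsilon=h+\ell^3
\]
on the middle arc.

For $i=0,\dots,M$, put $\nu_i=(2i^3+1)^2$ and
\[
 p_{\epsilon,i}=\chi_\epsilon^2+\epsilon\nu_i\varphi_\epsilon^3,\qquad
 \Pi=\prod_{\epsilon=\pm1}\Bigl(\varphi_\epsilon\prod_{i=0}^Mp_{\epsilon,i}\Bigr).
\]
Define $v_j=L(\Pi/p_{\epsilon_j,j})^2$, where $L$ is a positive integer. This is a polynomial of weight $D$.

Every arc of the loop $B_1\bar B_1$ annihilates some $\varphi_\epsilon$ or some $p_{\epsilon,0}$, so this loop is idle. The same holds for the arcs of the loop $B_jB_1\bar B_1\bar B_j$, except for the middle arcs of $B_1$ and $\bar B_1$. These two annihilate $p_{-1,j}$ and $p_{1,j}$, respectively. Thus $v_i\equiv0$ along this loop for $i\ne j$, and $v_j$ vanishes outside the one exceptional arc of sign $\epsilon=\epsilon_j$.

We check that no factor of $v_j$ vanishes identically on that arc. There, $\varphi_\epsilon=-\epsilon$, and $p_{\epsilon,i}=\nu_j-\nu_i\ne0$ for $i\neq j$. With $t$ measured from the midpoint of the arc,
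\[
 \varphi_{-\epsilon}=\epsilon(t^2-1),\qquad
 \chi_{-\epsilon}=2j^3+1-2\epsilon t+\epsilon t^3 .
\]
So $\varphi_{-\epsilon}\not\equiv0$, and the coefficient of $t$ in each $p_{-\epsilon,i}$ is nonzero. Hence $\int v_jdt>0$.

Dilating time by $\mu>0$ multiplies $\zeta_i$ by $\mu^i$. It preserves all the vanishing properties and multiplies $\int v_jdt$ by $\mu^{D+1}$. Both claims follow when $L$ is large enough.
\end{proof}

\subsection{The plant of a program}
A \emph{reaction} $j$ consists of an edge $e(j)$ and a vertex $(z,z')$ of $R_{e(j)}$. We put
\[
 \alpha_j=(1,z),\qquad\beta_j=\rho_{e(j)}(1,z').
\]
Let $M$ be the number of reactions. Take $v_j$ from Lemma~\ref{lem:loops} with $\epsilon_j=-1$ and $\kappa=(1-2^{-\omega})/M$.

Each node $q$ has a block $y_q\in\mathbb{R}^{1+m}$, whose first entry is denoted by $s_q$. The \emph{plant} consists of \eqref{eq:zeta} and
\begin{align}
 \dot y_q&=\sum_{e(j)\text{ enters }q}v_j(\zeta)\beta_j-\sum_{e(j)\text{ leaves }q}v_j(\zeta)\alpha_j,\label{eq:y}\\
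 \dot c&=\sum_jv_j(\zeta)\Bigl(u_1+\sum_{p\notin e(j)}\|y_p\|_2^2\Bigr).\label{eq:c}
\end{align}
Here $p\notin e$ means that $p$ is not an endpoint of $e$. We always take $\zeta(0)=0$ and $c(0)=0$. The integral of $v_j$ over a set of times is called the \emph{flow} of $j$. A configuration $(q,s,z)$ is \emph{represented} by the state with $y_q=s(1,z)$ and all other variables zero.

\begin{lemma}\label{lem:complete}
Suppose that an infinite run has masses $s_0,s_1,\dots$ with $\tau=(1-2^{-\omega})\sum_is_i^\omega<\infty$. Then a switching signal steers the state representing its first configuration to the origin, in any prescribed time not less than $\tau$. If all factors are $1/2$, then $\tau=s_0^\omega$.
\end{lemma}
\begin{proof}
For a step along $e$, write $(z,z')$ as a convex combination of the vertices of $R_e$. This gives $d_j\ge0$ with
\[
 s(1,z)=\sum_jd_j\alpha_j,\qquad\rho_es(1,z')=\sum_jd_j\beta_j .
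\]
Apply the loops with flows $d_j\le s$ one after another. They carry out the step in time at most $M\kappa s^\omega$, and $c$ stays zero. The whole run therefore takes time at most $\tau$. Since $s_i\to0$, the state at the end is the origin. An idle loop fills the remaining time.
\end{proof}

We now make the plant linear. Give $s_q$ the weight $D+1$, the other entries of $y_q$ the weight $2D+2$, and $c$ the weight $5D+5$. In each mode, the derivative of every variable is a rational polynomial of strictly smaller weight. Let $x$ list all monomials of weight at most $5D+5$, including $1$, in order of decreasing weight. By the product rule and $u_1+u_2=1$, the vector $x$ satisfies \eqref{eq:sys} exactly, for some pair $A_1,A_2$. Furthermore,
\begin{equation}\label{eq:lower}
 J(u)\ge1+c(1)^2+\sum_q\|y_q(1)\|_2^2,
\end{equation}
and $J(u)=1$ if and only if the plant ends at the origin.

\subsection{Validity of the reduction}
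Next, we prove a converse of Lemma~\ref{lem:complete}. It covers all relaxed controls and tolerates errors. Fix $\delta\ge0$ and put $K=8|\mathcal Q|+3$. We say that the plant is \emph{at $q$} if $\|y_p\|_\infty\le2\delta$ for all $p\ne q$.

\begin{lemma}\label{lem:sound}
Let a relaxed control give $c(1)\le\delta^3$ and $\|y_p(1)\|_\infty\le\delta$ for all $p$. Suppose that the plant is at $q$ at time $t$, and that $s_q(t)>K\delta$. Let $t'$ be the first later time with $\|y_q\|_\infty\le\delta$. Then there is a step $(q,s,z)\to(q',\rho_es,z')$ along an edge $e$ such that the plant is at $q'$ at time $t'$, and
\begin{equation}\label{eq:close}
\begin{aligned}
 \|y_q(t)-s(1,z)\|_\infty&\le K\delta,\\
 \|y_{q'}(t')-\rho_es(1,z')\|_\infty&\le K\delta .
\end{aligned}
\end{equation}
If $\delta=0$, only reactions of $e$ have positive flow on $[t,t']$.
\end{lemma}
\begin{proof}
Call an edge $e$ \emph{legal} at a given time if $\|y_p\|_\infty\le\delta$ for all $p\notin e$. By \eqref{eq:c}, the total illegal flow on $[0,1]$ is at most $\delta$; this includes the case $\delta=0$. Hence illegal flow changes each block by at most $\delta$.

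On $[t,t')$, only edges incident with $q$ can be legal. For a neighbor $p$ of $q$, let $F_p(r)$ be the legal flow during $[t,r]$ on the unique edge between $p$ and $q$. This flow moves $s_p$ in one direction only, so
\[
 |s_p(r)|\ge F_p(r)/2-3\delta .
\]
Once $F_p>8\delta$, we have $|s_p|>\delta$ until $t'$, and all other edges are illegal. Since the functions $F_p$ are continuous and nondecreasing, at most one neighbor has $F_p(t')>8\delta$.

On the other hand, $s_q$ decreases by more than $(8|\mathcal Q|+2)\delta$ on $[t,t']$. So such a neighbor $q'$ exists, and its edge is $e=(q,q')$. Let $d_j$ be the legal flows of the reactions of $e$ on $[t,t']$. Define $s,z,z'$ by
\[
 s(1,z)=\sum_jd_j\alpha_j,\qquad\rho_es(1,z')=\sum_jd_j\beta_j .
\]
Then $s>0$ and $(z,z')\in R_e$. The first error in \eqref{eq:close} comes from $y_q(t')$, the illegal flow, and the other edges, so it is at most $(2+8|\mathcal Q|)\delta$. The second comes from $y_{q'}(t)$ and the illegal flow, so it is at most $3\delta$. For $\delta=0$, all flows outside $e$ vanish.

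Finally, there is a time $r<t'$ at which $F_{q'}(r)>8\delta$ and $e$ is legal. For $p\notin e$, we have $\|y_p(r)\|_\infty\le\delta$, and only illegal flow changes $y_p$ on $[r,t']$. Thus $\|y_p(t')\|_\infty\le2\delta$, and the plant is at $q'$.
\end{proof}

\section{UNIVERSALITY THEOREMS}
In this section, we apply the reduction in three ways. Each application gives a pair. The block diagonal sum of these pairs has all the stated properties at once, since the initial state may be taken to be zero outside one block.

\subsection{Exact computation}
\begin{theorem}\label{thm:slices}
For each $k\ge1$, there is a pair with the following property. A set $C\subset[0,1]^k$ is effectively closed if and only if
\begin{equation}\label{eq:slice}
 C=\{z\in[0,1]^k: J^*(z,\xi')=1\}
\end{equation}
for some $\xi'\in\mathbb{Q}^{n-k}$. Such a $\xi'$ can be computed from an algorithm that defines $C$. For this $\xi'$, a switching signal attains the value $1$ if $z\in C$, and $J^*(z,\xi')>1$ otherwise.
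\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, $J^*$ is computable at rational points. It is also locally Lipschitz with computable constants. Hence every set \eqref{eq:slice} is effectively closed.

For the converse, we first let the pair depend on $C$. Take the program of Lemma~\ref{lem:program}. Add a node $q_{\rm in}$ and an edge $(q_{\rm in},q_0)$ with factor $1/2$ and polytope
\[
 \{(0,(\gamma,0,0)):\gamma\in[0,1]^k\}.
\]
Its reactions correspond to the vertices $\gamma_j$ of $[0,1]^k$. Add to the plant a variable $w\in\mathbb{R}^k$ with
\[
 \dot w=-\sum_{e(j)=(q_{\rm in},q_0)}v_j(\zeta)\gamma_j .
\]
We give its entries the weight $5D+5$. Then they occur in $x$ only as $k$ separate coordinates, which we list first. Start from the state representing $(q_{\rm in},1,0)$, with $w(0)=z$. The initial vector is $(z,\xi')$, where $\xi'$ is rational and independent of $z$.

If $z\in C$, there is an infinite run whose first step chooses $\gamma=z$. By Lemma~\ref{lem:complete}, a switching signal performs it within time $1$. It gives $w(1)=0$ and $J=1$.

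Conversely, let $J^*(z,\xi')=1$. By Lemma~\ref{lem:basic}, a relaxed control steers all variables to zero. Repeated use of Lemma~\ref{lem:sound} with $\delta=0$ gives an infinite run. Its first step ends at some time $t'$ and chooses some $\gamma$. We have $\gamma\in C$ by Lemma~\ref{lem:program}, and $w(t')=z-\gamma$. The variable $s_{q_{\rm in}}$ is nonincreasing and vanishes at $t'$ and at $1$. So the first edge has no flow after $t'$, and $z-\gamma=w(1)=0$. Hence $z\in C$.

To fix the pair, let $C_l$ be $[0,1]^k$ minus the balls listed by the $l$th algorithm. The set
\begin{equation}\label{eq:univ}
 \bigl([0,1]^k\times\{0\}\bigr)\cup\bigcup_{l\ge0}\bigl(C_l\times\{2^{-l}\}\bigr)
\end{equation}
is effectively closed in $[0,1]^{k+1}$. Apply the construction to it, and include $w_{k+1}(0)=2^{-l}$ in $\xi'$.
\end{proof}

\begin{corollary}\label{cor:undec}
There is a pair for which the following hold.
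\begin{enumerate}
\item No algorithm decides, for $\xi\in\mathbb{Q}^n$, whether $J^*(\xi)\le1$, or whether $J^*(\xi)=1$.
\item For some $\xi\in\mathbb{Q}^n$, an optimal switching signal exists, but $t\mapsto\int_0^tu_1$ is non-computable for every optimal relaxed control $u$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given a Turing machine, let $C$ be empty if it halts and $[0,1]^k$ otherwise. An algorithm defining $C$ can be computed from the machine. Theorem~\ref{thm:slices} with $z=0$ gives 1).

For 2), take a nonempty effectively closed $C\subset[0,1]$ with no computable point \cite{Wei}. Use the construction above without the variable $w$. A switching signal attains $J=1$. By the same proof, every optimal control satisfies $\int_0^1\sum_jv_j(\zeta)\gamma_jdt\in C$. If $\int_0^tu_1$ were a computable function, then $\zeta$ and this number would be computable, which is impossible. We take the block diagonal sum of the two pairs.
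\end{proof}

\subsection{Numerical computation}
We now show that the space bound in Lemma~\ref{lem:basic} has a matching hardness result, even when only $\xi$ varies.

\begin{theorem}\label{thm:pspace}
There are a pair and a polynomial-time map that sends each quantified Boolean formula of length $l$ to a vector $\xi\in\mathbb{Q}^n$ and an integer $b=O(l)$, such that
\[
\begin{aligned}
 J^*(\xi)&=1&&\text{if the formula is true},\\
 J^*(\xi)&>1+2^{-b}&&\text{if it is false}.
\end{aligned}
\]
Consequently, computing $J^*(\xi)$ within $2^{-b}$, with $b$ given in unary, is PSPACE-complete for this pair.
\end{theorem}
\begin{proof}
Fix a deterministic two-stack machine that decides such formulas in linear space. Write it as a program with the operations \eqref{eq:stack} and all factors $1$. The rejecting node has no outgoing edge. Place the accepting node on a directed triangle of identity edges with factors $1/2$.

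Choose a power of two $H=2^{O(l)}$ such that the computation has at most $H$ steps and $4^h\le H$ for every stack height $h$ that occurs. Let $\xi$ represent the initial configuration, with the formula on a stack and with mass $s_0=(2H)^{-(D+1)}$. This vector has $O(l)$ bits.

If the formula is true, there is an infinite run with $\tau\le(H+1)s_0^\omega\le1$. Lemma~\ref{lem:complete} gives $J^*(\xi)=1$.

Let the formula be false. Put $\delta=s_0/(LH^2)$, where $L\ge100K$ is a fixed power of two, and define $b$ by $2^{-b}=\delta^6$. Suppose that a relaxed control has $J\le1+\delta^6$. By \eqref{eq:lower}, it satisfies the terminal hypotheses of Lemma~\ref{lem:sound}. We apply that lemma repeatedly and show that it follows the true computation.

Each application changes the mass of the current block by at most $2K\delta$. For $H$ steps, the mass therefore stays above $s_0/2>K\delta$. Divide the current block by its mass. By \eqref{eq:close}, the resulting registers before and after a step are within
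\[
 \eta=4K\delta/s_0=4K/(LH^2)
\]
of the two components of a point of $R_e$.

For either stack, let $h_i$ be its true height after $i$ steps, and let $E_i$ be the error of its normalized register, so that $E_0=0$. As long as the correct edges have been taken, \eqref{eq:stack} gives
\[
 E_{i+1}\le4^{h_i-h_{i+1}}(E_i+\eta)+\eta .
\]
Hence $4^{h_{i+1}}E_{i+1}\le4^{h_i}E_i+2H\eta$, and
\[
 E_i+\eta\le3H^2\eta<1/4 .
\]
The domains of competing edges are at least $1/4$ apart, so the next edge is also correct.

The plant thus arrives at the rejecting node with mass greater than $K\delta$. Lemma~\ref{lem:sound} gives an edge leaving that node, which is a contradiction. Since the relaxed minimum is attained, $J^*(\xi)>1+2^{-b}$. The last statement follows from Lemma~\ref{lem:basic} and the PSPACE-completeness of quantified Boolean formulas.
\end{proof}

\subsection{Switching times}
We say that a relaxed control \emph{chatters at $t$} if every neighborhood of $t$ contains an interval on which $u=e_1$ and an interval on which $u=e_2$, almost everywhere. No change on a null set makes such a control continuous at $t$.

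\begin{theorem}\label{thm:chatter}
There is a pair such that, for every nonempty closed nowhere dense set $E\subset[0,1]$, some $\xi\in\mathbb{R}^n$ has the following properties.
\begin{enumerate}
\item Every optimal relaxed control chatters at every point of $E$.
\item Some optimal relaxed control takes values in $\{e_1,e_2\}$ outside $E$, equals $(1/2,1/2)$ on $E$, and is locally constant outside the union of $E$ and a countable set.
\item All optimal relaxed controls reach the same state $x(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the pair.}
List the rational open discs of $\mathbb{R}^2$ as $O_1,O_2,\dots$. Let $C\subset[0,1]^3$ consist of the points $(a,r,\theta)$ such that $\theta=\sum_l2\theta_l3^{-l}$ with $\theta_l\in\{0,1\}$, and $(a,r)\notin O_l$ whenever $\theta_l=1$. This set is effectively closed, and every closed subset of $[0,1]^2$ is its section at some $\theta$.

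Take the program of Lemma~\ref{lem:program} for $C$. Add to its plant a clock $t$ and a constant $\theta$, both of weight $1$, and a scalar $w$ of weight $5D+5$. Also add one reaction, the \emph{source}, which is counted in $M$. Its rate $v_*$ is given by Lemma~\ref{lem:loops} with sign $+1$. Let $g$ be the third entry of $y_{q_0}$ minus $s_{q_0}^2$. The source contributes
\[
\begin{aligned}
 &v_*\,(1,t,2s_{q_0},\theta,0,0)&&\text{to }\dot y_{q_0},\\
 &v_*\Bigl(u_2+g^2+\sum_{p\ne q_0}\|y_p\|_2^2\Bigr)&&\text{to }\dot c,
\end{aligned}
\]
and we set $\dot w=-v_*$. Derivatives still lower the weight, so we obtain a pair.

The source preserves $g$. If it acts alone from $y_{q_0}=0$ with total flow $r>0$, it produces
\begin{equation}\label{eq:stamp}
 y_{q_0}=r(1,a,r,\theta,0,0),\qquad a=\frac1r\int t\,v_*dt .
\end{equation}
Thus the program receives the mean time and the amount of the source flow as its input.

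\emph{Step 2: the initial state.}
For each $l\ge1$, choose finitely many new points of $(0,1)\setminus E$ within $1/l$ of $E$, such that every point of $E$ is within $1/l$ of one of them. This is possible because $E$ is nowhere dense. We obtain distinct points $a_1,a_2,\dots$ whose set of accumulation points is $E$. In particular, each $a_i$ is isolated from the others.

Choose $r_i>0$ with $\sum_ir_i\le1$ so small that the intervals $[a_i-2r_i^\omega,a_i+2r_i^\omega]$ are disjoint and lie in $(0,1)\setminus E$. Choose $\theta$ so that the section of $C$ is the closed set
\begin{equation}\label{eq:section}
 \{(a_i,r_i):i\ge1\}\cup\bigl([0,1]\times\{0\}\bigr).
\end{equation}
Let $w(0)=\sum_ir_i$, and let $\zeta,y,c,t$ start at zero.

The monomials in $t$ and $\theta$ alone do not depend on the control. Their contribution to $J$ is a lower bound, which is attained exactly when
\begin{equation}\label{eq:target}
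 \zeta(1)=0,\quad y(1)=0,\quad c(1)=0,\quad w(1)=0 .
\end{equation}

\emph{Step 3: an optimal control.}
For each $i$, take a source loop with flow $r_i$, translated so that its mean time in \eqref{eq:stamp} is $a_i$. Since $(a_i,r_i,\theta)\in C$, Lemmas~\ref{lem:program} and~\ref{lem:complete} then return $y$ to zero in time $r_i^\omega$. This whole \emph{burst} lies within $2r_i^\omega$ of $a_i$.

The union of $E$ and the closed burst intervals is closed. Fill each complementary interval with an idle loop, and put $u=(1/2,1/2)$ on $E$. Each complete loop contributes zero to the integrals of \eqref{eq:zeta}, and each complete burst contributes zero to those for $y$. Hence the pieces join to a trajectory with $\zeta=0$ and $y=0$ on $E$. It satisfies \eqref{eq:target}. Therefore the optimal controls are exactly those satisfying \eqref{eq:target}, which proves 2) and 3).

\emph{Step 4: all optimal controls.}
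Let $u$ satisfy \eqref{eq:target}. Then $v_*u_2=0$, and $v_ju_1=0$ for every other reaction $j$, almost everywhere. By continuity, all those $v_j$ vanish wherever $v_*>0$. Hence $s_{q_0}$ is strictly increasing on each component of $\{v_*>0\}$. It follows that all source flow takes place in the open set $\{y_{q_0}\ne0\}$.

Let $I=(t_0,t_3)$ be a component of this set with source flow $r>0$. On $I$, only the source and the edge $(q_0,q_1)$ have flow. Thus $s_{q_1}$ is nondecreasing, and its zero set in $[t_0,t_3]$ is an interval $[t_1,t_2]$. The source acts only inside this interval, and the edge only outside it.

If $t_1>t_0$, then $y_{q_0}(t_1)$ has negative mass and nonpositive entries, so $g(t_1)<0$. As $g$ is constant on $[t_1,t_2]$, the source would make $c$ positive. Hence $t_1=t_0$, and \eqref{eq:stamp} holds at $t_2$ with $a\in I$. The other blocks are constant on $[t_0,t_2]$, and they are zero because the source acts there. On $[t_2,t_3]$, the identity edge empties $y_{q_0}$. At time $t_3$, therefore,
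\[
 y_{q_1}=\tfrac r2(1,a,r,\theta,0,0),\qquad y_p=0\quad(p\ne q_1).
\]

Lemma~\ref{lem:sound} with $\delta=0$ remains valid for $q\ne q_0$, since the source has no flow while $y_q\ne0$. No edge enters $q_0$, so we obtain an infinite run. By Lemma~\ref{lem:program} and \eqref{eq:section}, $(a,r)=(a_i,r_i)$ for some $i$.

Different components give different indices, because $a\in I$. The total source flow is $w(0)=\sum_ir_i$, so every index occurs. We have thus found disjoint intervals $I_i\ni a_i$. Each $I_i$ contains an interval with $v_*>0$, where $u=e_1$, and an interval with some other $v_j>0$, where $u=e_2$.

Finally, every open interval around a point of $E$ contains three points $a_i<a_j<a_l$. It then contains $I_j$. This proves 1).
\end{proof}

By 3), the optimal controls are exactly the controls joining two given states of an analytic system with the scalar input $u_1-u_2\in[-1,1]$. Sussmann's theorem says that one of them is analytic outside some closed nowhere dense set. By 1), that set must contain $E$. Thus no bound on its cardinality, dimension, or measure holds beyond what nowhere density implies.

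\section{EXAMPLES}
We illustrate the theorems with two exact examples.

\subsection{Example 1: Two-mode system}
The Mandelbrot set is effectively closed, since escape of the critical orbit can be certified on a ball of parameters. Scale it into $[0,1]^2$. By Theorem~\ref{thm:slices}, it is a rational coordinate slice of $\{J^*=1\}$. Equivalently, it is a slice of the set of states that can be switched to one fixed unit vector in time $1$.

Next, let $E$ be the middle-thirds Cantor set. It has measure zero, so the control in Theorem~\ref{thm:chatter}, part 2), is a switching signal. Hence Problem~\ref{prob:main} has a solution, and every solution has uncountably many discontinuities.

\subsection{Example 2: Three-mode system}
Let $E$ be the Smith--Volterra--Cantor set, which has measure $1/2$. At stage $l$, its construction removes $2^{l-1}$ intervals of length $4^{-l}$. In the proof of Theorem~\ref{thm:chatter}, replace $C$ by the set \eqref{eq:univ} with $k=2$. Let the $a_i$ be the midpoints of the removed intervals, with $r_i=(8\cdot4^l)^{-(D+1)}$ at stage $l$. Then \eqref{eq:section} is effectively closed and $\sum_ir_i$ is rational, so $\xi$ is rational.

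Add the mode $A_3=(A_1+A_2)/2$. This leaves the relaxed trajectories unchanged and turns the control in part 2) into a switching signal. For these rational data, the regularized problem of \cite{NIH} has a solution for every $\lambda>0$. Every solution is discontinuous on a set of measure at least $1/2$, and so is not Riemann integrable.

\section{CONCLUSION}
We have shown that finite-horizon optimal switching is universal for one fixed pair of nilpotent matrices. Its exact solution is undecidable, its high-precision solution is PSPACE-complete, and its optimal controls can be forced to chatter on any closed nowhere dense set. The complexity results apply to every reformulation that preserves the optimal value, including discreteness-promoting regularization.

Our systems have a large, though fixed, dimension, and they are not generic. The results do not exclude useful low-accuracy methods or efficient methods for special classes. It remains to find the smallest dimension in which these phenomena occur, and to find structural conditions that rule them out.

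\end{document}
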